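# When Transformers Cannot Learn Causal Structures In-Context: Bayesian Inference Meets a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can infer a causal graph from its prompt when the transition law is stored in its weights. It can also infer a transition law when the graph is stored. We show that inferring both at once runs into a computational barrier. We use the random-tree dynamical system of Wei et al. (2026) in dimension $d$, with the transition matrix redrawn for each prompt. (1) The unknown matrix has no asymptotic statistical cost: Bayesian Model Averaging (BMA) still predicts optimally from $O(\log d)$ demonstrations. (2) A three-layer transformer does so from $d^{1+\varepsilon}$ demonstrations. (3) The exponent one is exact for low-degree predictors. With $d^{1-\varepsilon}$ demonstrations, polynomials of degree $d^{\Omega(1)}$ are asymptotically no better than predicting zero. (4) Under the partite planted clique conjecture, there is an explicit prior on which BMA needs $O(\log d)$ demonstrations, while every polynomial-size transformer needs $d^{1/4-\varepsilon}$. This holds at any depth and with chain of thought, although either unknown alone is easy to infer. The last separation extends to discrete Markov chains.

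## 1 Introduction

In-context learning is often explained as Bayesian inference over a latent task (Xie et al., 2022). For sequential data the task has two parts. The *structure* says which earlier token each token depends on, and the *mechanism* says how it depends on that token.

**The Gap Between Two Theories.** Nichani et al. (2024) fix the structure and let the mechanism vary between prompts. Wei et al. (2026) fix the mechanism and let the structure vary. They show that attention then computes the posterior over parents, exactly for discrete chains and approximately in their experiments on dynamical systems. Each solution uses the part stored in the weights to infer the other part. A prompt from an unfamiliar source may share neither part with the training data. This leaves the question

*Can transformers match BMA when the structure and the mechanism must both be inferred from the prompt?* $\qquad(\star)$

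**Our Approach.** We keep the tree prior, prompt format and linear dynamical system of Wei et al., and draw a new transition matrix for each prompt. We then compare the number of demonstrations that BMA needs with the number that a computationally bounded predictor needs.

**Main Contributions.** The answer to $(\star)$ is negative, unconditionally for low-degree models and conditionally for all efficient ones.

**(1) Statistical Analysis:** On long sequences, BMA has the same learning curve whether or not it knows the mechanism. **(2) Transformer Construction:** Three layers learn both unknowns from $d^{1+\varepsilon}$ demonstrations. **(3) Matching Lower Bound:** Low-degree predictors, including linear-attention transformers of arbitrary width and depth up to $c\log d$, fail with $d^{1-\varepsilon}$ demonstrations. **(4) Hardness for Every Architecture:** A reduction from partite planted clique gives an exponential gap for all polynomial-size circuits, on continuous and discrete data.

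| Unknown | Predictor | Haar prior, $H\ge d^{2+\varepsilon}$ | Sign prior of Section 3.4 |
|---|---|---|---|
| Structure | Polynomial time | $O(\log d)$ suffice | $O(\log d)$ suffice |
| Mechanism | Polynomial time | $1$ suffices | $1$ suffices |
| Both | BMA | $O(\log d)$ suffice | $O(\log d)$ suffice |
| Both | Bounded computation | Threshold $d^{1\pm\varepsilon}$ (low degree) | $d^{1/4-\varepsilon}$ fail (all polynomial-size circuits, conditional) |

*Table 1: Number of demonstrations for optimal prediction, with sequences of length $H$.*

## 2 Preliminary

### 2.1 Task Setup

A tree $G$ on $[H]$ has independent parents $\mathrm{pa}(h)\sim\mathrm{Unif}[h-1]$. An orthogonal $d\times d$ matrix $A$ is drawn independently from a prior. Given $(G,A)$, the prompt consists of $n=L+1$ independent sequences

$$x_1\sim N(0,I_d),\qquad x_h=\rho A^\top x_{\mathrm{pa}(h)}+\sigma\xi_h,\qquad \xi_h\sim N(0,I_d),\quad\sigma^2=1-\rho^2 .$$

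The first $L$ sequences are demonstrations, and $X_h\in\mathbb R^{L\times d}$ stacks their $h$-th tokens. The last sequence is $y_{1:H}$. A predictor $f_h$ estimates $y_h$ from the context $\mathcal C_h=(X_{1:H},y_{1:h-1})$.

We fix constants $\kappa,C>0$, let $d\to\infty$, and assume throughout that

$$\rho^2=\kappa/d,\qquad H\to\infty,\qquad H,L\le d^C .$$

With this scaling, a token carries $\kappa/2+o(1)$ nats about its parent when $(G,A)$ is known.

**Goal: Predicting as Well as the Oracle.** An oracle that knows $(G,A)$ predicts $m_h=\rho A^\top y_{\mathrm{pa}(h)}$, and $\mathbb E\|m_h\|^2=\kappa$. Put $S(f)=\sum_{h=2}^H(2\langle y_h,f_h\rangle-\|f_h\|^2)$. The *gain* of $f$ is its normalized reduction in squared error:

$$\Gamma(f)=\frac{\mathbb E\,S(f)}{\kappa(H-1)}=1-\frac1{\kappa(H-1)}\sum_{h=2}^H\mathbb E\|f_h-m_h\|^2 .$$

The zero predictor has gain $0$ and the oracle has gain $1$. The BMA predictor of Wei et al. is $f^A_h=\mathbb E[y_h\mid\mathcal C_h,A]$. Full BMA is $f^*_h=\mathbb E[y_h\mid\mathcal C_h]$.

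**Lemma 1** (Either unknown alone is easy). *The following hold uniformly over orthogonal $A$.*

*(a) Suppose $A$ is given and $L\ge(9/\kappa)\log H$. Then $\hat\jmath=\arg\min_{j<h}\|X_h-\rho X_jA\|_F$ equals $\mathrm{pa}(h)$ with probability $1-o(1)$, and the predictor $\rho A^\top y_{\hat\jmath}$ has gain $1-o(1)$.*

*(b) Suppose $G$ is given, $L\ge1$ and $H\ge d^{2+\varepsilon}$. Then the predictor $B_h^\top y_{\mathrm{pa}(h)}$ has gain $1-o(1)$, where*

$$B_h=\frac1{L(h-1)}\sum_{i=2}^hX_{\mathrm{pa}(i)}^\top X_i .$$

The proof is in Appendix C.2.

### 2.2 Model Architecture

**Disentangled transformers.** Our construction concatenates head outputs to the residual stream and uses positional masks. As in Wei et al., the position that predicts $y_h$ sees the earlier tokens but not $y_h$. Feedforward layers have quadratic activations, so they can multiply coordinates.

**Polynomial predictors.** A degree-$D$ predictor is one whose coordinates are polynomials of degree at most $D$ in the context. A layer with unnormalized linear or fixed-power attention and a fixed polynomial activation multiplies the degree by a constant. Degree $d^\gamma$ therefore covers such transformers up to depth proportional to $\gamma\log d$, with any width and weights.

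**Efficient predictors.** These are randomized circuits of size $\mathrm{poly}(d)$ that read the context to polynomially many bits. They include softmax transformers of polynomial depth, width and precision, with polynomially many chain-of-thought steps.

## 3 Can Transformers Learn Structure and Mechanism Together?

### 3.1 BMA Does Not Need to Know the Mechanism

**Theorem 1.** *Let $H\ge d^{2+\varepsilon}$, and let $A$ have any prior on the orthogonal group.*

*(a) For every $L$, we have $0\le\Gamma(f^A)-\Gamma(f^*)=o(1)$. In particular, $\Gamma(f^*)=1-o(1)$ when $L\ge(9/\kappa)\log H$.*

*(b) An estimator that sees only the demonstrations recovers all but an $O(\sqrt{\log H/L})$ fraction of the parents, with probability $1-o(1)$.*

*Proof Sketch.* The prompt contains $O(d^2\log d)$ nats about $A$, and this cost is spread over $H$ predictions. For (b), we search over trees for the largest nuclear norm of the pooled parent–child covariance. See Appendix C.3. $\square$

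> **Takeaway 1.** Logarithmically many demonstrations contain enough information to resolve both unknowns.

### 3.2 Three Layers Learn Both from Nearly Linearly Many Demonstrations

The attention score of Wei et al. contains the mechanism. We replace it by a score that is invariant under rotations:

$$T_{hj}=\sum_{l\ne l'}\langle x_h^l,x_h^{l'}\rangle\langle x_j^l,x_j^{l'}\rangle ,\tag{1}$$

where $l,l'$ index demonstrations. It tests whether demonstrations that are similar at position $j$ are also similar at position $h$.

**Theorem 2.** *Let $H\ge d^{2+\varepsilon}$ and $L\ge d^{1+\varepsilon}$. A three-layer softmax transformer of polynomial size has gain $1-o(1)$, uniformly over orthogonal $A$. So does a polynomial predictor whose degree depends only on $\varepsilon$ and $C$. If $A$ is given, constant degree suffices already for $L\ge d^\varepsilon$.*

*Proof Sketch.* The first layer copies the demonstrations, the second selects parents by Eq. (1), and the third averages over the selected edges to form $B_h$. See Appendix C.4. $\square$

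### 3.3 Why Do Long Sequences Not Help?

For a true edge, $X_j^\top X_h/\sqrt L$ has a mean of squared norm $\kappa L$, in $d^2$ dimensions of noise. A test that knows the direction $A$ needs $L\gtrsim\log H$. A test of the norm needs $L\gtrsim d$. BMA closes this gap by pooling across positions. The next theorem shows that low-degree predictors cannot do so, for any polynomial sequence length.

**Theorem 3.** *Let $A$ be Haar distributed, $\varepsilon\in(0,1)$ and $L\le d^{1-\varepsilon}$. There is $\gamma=\gamma(\varepsilon,C)>0$ such that the following hold for $D\le d^\gamma$.*

*(a) Every degree-$D$ predictor satisfies $\Gamma(f)\le O(d^{-\gamma}/H)$.*

*(b) For every $h\ge2$ and all degree-$D$ polynomials $p_1,\dots,p_{h-1}$ of the prompt,*

$$\mathbb E\sum_{j<h}\big(p_j-\mathbf 1\{\mathrm{pa}(h)=j\}\big)^2\ \ge\ 1-\frac1{h-1}-O(d^{-\gamma}).$$

The uniform guess has error $1-1/(h-1)$ in (b). In (a), the improvement over zero vanishes even after summing over all $H$ positions.

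*Proof Sketch.* The low-degree moments of the prompt are governed by short cycles in the union of two independent random trees. Such cycles are few, so a low-degree polynomial has almost the same mean and second moment on the prompt as on pure noise. See Appendices C.5 and C.6. $\square$

> **Takeaway 2.** Polynomial predictors solve either half of the task from few demonstrations. For the joint task their threshold is $d^{1\pm\varepsilon}$, compared with $O(\log d)$ for BMA.

### 3.4 No Efficient Architecture Matches BMA

Theorem 3 does not cover general softmax transformers. For those we use a hardness assumption.

**Assumption 1** (Partite planted clique). *Fix $\delta>0$. Take an Erdős–Rényi graph with edge probability $1/2$ whose vertices are divided into $k\le M^{1-\delta}$ known parts of size $M$. In the planted version, one uniform vertex from each part is chosen and these vertices are made a clique. Polynomial-size circuits distinguish the two versions with advantage $o(1)$ as $M\to\infty$.*

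This is the circuit form of the $k$-partite planted clique conjecture of Brennan & Bresler (2020, Conjecture 2.3), with a polynomial margin below its threshold. Under the form for algorithms, our conclusions apply to every model produced by polynomial-time training.

**The sign prior.** Fix $\varepsilon\in(0,1/4)$ and put $\delta=\varepsilon/2$. For integers $q\to\infty$, set

$$M=2^q,\quad H=\lfloor M^{1-\delta}\rfloor,\quad K=2^{\lfloor(1-2\delta)q\rfloor},\quad d=2^{\lceil(2+\delta)q\rceil},\quad b=d/K.$$

Let $W$ be the Sylvester–Hadamard matrix of order $M$. Let $w_m\in\{\pm1\}^b$ be its $m$-th row repeated $b/M$ times. Draw $s_1,\dots,s_K$ independently and uniformly from $[M]$, and put

$$A=\mathrm{diag}(w_{s_1},\dots,w_{s_K}).$$

Each coordinate of a token is thus a noisy copy of the same coordinate of its parent, up to an unknown sign.

**Theorem 4.** *Under the sign prior:*

*(a) Polynomial-time predictors have gain $1-o(1)$ if they are given $A$ and $L\ge(9/\kappa)\log H$, or if they are given $G$ and $L\ge1$.*

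*(b) Given neither, BMA has gain $1-o(1)$ when $L\ge(9/\kappa)\log H$.*

*(c) Given neither, and under Assumption 1, every efficient predictor has gain at most $o(1)$ when $L\le d^{1/4-\varepsilon}$.*

*Proof Sketch.* Some clique vertices encode parents, and the others encode $s_{1:K}$. We generate each position as a linear combination of all candidate parents under all candidate signs, with coefficients read from the graph. Added noise makes the conditional covariance exactly $\sigma^2I$. A planted graph then gives a prompt of the task, and an unplanted graph gives pure noise. See Appendices C.7 and C.8. $\square$

> **Takeaway 3.** Under Assumption 1, no polynomial amount of depth, width or chain of thought lets a transformer match BMA on this task.

## 4 Markov Chain Extension: From Continuous to Discrete

Keep the sign prior, and take a vocabulary of size $V=d^2$. Draw independent embeddings $g_1,\dots,g_V\sim N(0,I_d)$ and give them to the predictor as input. Let $k_A(x,\cdot)$ be the density of $N(\rho A^\top x,\sigma^2I)$ relative to $N(0,I)$. Define the softmax transition kernel

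$$\pi_A(v'\mid v)=\frac{k_A(g_v,g_{v'})}{V Z_v}\quad(v'\ne v),\qquad Z_v=\frac1V\sum_{v'\ne v}k_A(g_v,g_{v'}).$$

Each sequence starts at a uniform symbol and follows $\pi_A$ along $G$. The *log-gain* of a predictor is $\log V$ minus its average cross-entropy at positions $2,\dots,H$ of the last sequence.

**Theorem 5.** *Let $L\le d^{1/4-\varepsilon}$. Parts (a) and (b) of Theorem 4 hold for this chain with log-gain at least $\kappa/2-o(1)$. Part (c) holds with log-gain at most $o(1)$.*

The proof is in Appendix C.9.

## A Notation and Related Work

**Notation.** We write $\mathbb P$ for the law of the prompt and $\mathbb Q$ for the law with independent standard Gaussian entries. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Implicit constants may depend on $\kappa,C,\varepsilon$, and $d$ is always sufficiently large.

**Related Work.** The task and the copying layer come from Wei et al. (2026), who build on Nichani et al. (2024). D'Angelo et al. (2025) study in-context selection of a lag, and D'Angelo & Flammarion (2026) study mixtures of lags. Both keep the transition matrix fixed across prompts. The negative result of Wei et al., their Proposition 2, concerns exact representation by one bilinear parameterization. Chen et al. (2024) prove worst-case size lower bounds for multi-layer transformers on function composition. Our bounds concern expected loss on the task distribution, and Theorem 4 allows any polynomial size.

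The closest statistical result we know is that of Li (2025), who proves low-degree *detection* bounds for regression with an unknown permutation and an unknown orthogonal matrix. That model resembles the case $L=1$ of ours, with a matching in place of a recursive tree. We determine the threshold in $L$, bound prediction error, show that Bayesian inference succeeds far below the threshold, and give a reduction. Removing an unknown rotation through Gram matrices is familiar from geometric matching (Wang et al., 2022).

Several tools are borrowed. The information bound in Theorem 1 follows Yang & Barron (1999); Jeon et al. (2024) use such bounds for in-context learning. The low-degree method is surveyed by Kunisky et al. (2019), and Schramm & Wein (2022) developed it for estimation. The idea of showing that polynomials remain almost orthonormal under the planted law appears in Carpentier et al. (2025). Our reduction uses the bit-to-Gaussian maps of Ma & Wu (2015) and Brennan et al. (2018), and the covariance correction from the dense Bernoulli rotations of Brennan & Bresler (2020). Here the design matrices are built adaptively from the tokens already generated.

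## B Conclusion

Structure and mechanism are each easy to learn in context, and on long sequences the joint problem needs no more demonstrations than the structure alone. For bounded predictors it needs exponentially more.

**Broader Implications.** In this task, storing the mechanism in the weights has asymptotically no statistical value, but it has large computational value. Agreement with BMA on tasks with one latent component need not carry over to tasks that combine two.

**Limitations and Future Work.** Theorem 2 is a construction and says nothing about training. Theorem 3 is unconditional but restricted to polynomials. Theorems 4 and 5 are conditional and use a designed prior, and in Theorem 5 the vocabulary is larger than the prompt. Hardness of the Haar prior for all efficient predictors up to $L=d^{1-\varepsilon}$ remains open.

## C Definitions and Proofs

### C.1 Standard Facts

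Given $(G,A)$, each sequence is Gaussian with

$$\mathbb E[x_hx_j^\top]=\rho^{\mathrm{dist}(h,j)}A^{\mathrm{depth}(j)-\mathrm{depth}(h)}.\tag{2}$$

The number of children of a vertex is a sum of independent Bernoulli variables with total mean at most $1+\log H$. By the exponential Markov inequality, the maximum degree $\Delta$ satisfies

$$\Pr(\Delta\ge u)\le e^3H^3e^{-u}.\tag{3}$$

Suppose $x,x'$ are jointly Gaussian and standard, with cross-covariance $r$ times an orthogonal matrix. Isserlis' formula gives

$$\mathrm{Var}(x^\top Bx')\le2\|B\|_F^2,\qquad \mathbb E\langle xx^\top-I,\,x'x'^\top-I\rangle\le2r^2d^2.\tag{4}$$

We also use four textbook bounds (Janson, 1997; Vershynin, 2018; Meckes, 2019).

- **Hypercontractivity.** A degree-$D$ polynomial of Gaussians satisfies $\|f\|_{L^p}\le(p-1)^{D/2}\|f\|_{L^2}$ for $p\ge2$.
- **Hanson–Wright.** For standard Gaussian $z$, we have $|z^\top Bz-\mathrm{tr}B|=O(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$.
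- **Gaussian matrices.** An $r\times s$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt s+t$ with probability at least $1-e^{-t^2/2}$.
- **Haar traces.** For Haar orthogonal $U$, we have $\Pr(|\mathrm{tr}\,U|>u)\le2e^{-cu^2}$ with an absolute $c>0$.

### C.2 Proof of Lemma 1

*Proof.* (a) Write $p=\mathrm{pa}(h)$. Given $X_{1:h-1}$, a candidate $j\ne p$ beats $p$ with probability at most $\exp(-\rho^2\|X_j-X_p\|_F^2/(8\sigma^2))$. The later of $X_j,X_p$ contains fresh noise of variance $\sigma^2$, and a shift of that noise only decreases the expectation of this bound. Hence

$$\Pr(\hat\jmath\ne p)\le H(1+\rho^2/4)^{-Ld/2}\le H^{-1/8+o(1)}.$$

Given $(G,A)$, the last sequence is independent of $\hat\jmath$. The excess error is therefore at most $4\kappa\Pr(\hat\jmath\ne p)$.

(b) Write $X_i=\rho X_{\mathrm{pa}(i)}A+\sigma\Xi_i$. Let $\hat\Sigma$ be the average of $X_{\mathrm{pa}(i)}^\top X_{\mathrm{pa}(i)}/L$ over $2\le i\le h$. Then

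$$B_h-\rho A=\rho(\hat\Sigma-I)A+\frac{\sigma}{L(h-1)}\sum_{i=2}^hX_{\mathrm{pa}(i)}^\top\Xi_i .$$

The last term is a martingale sum with mean squared norm at most $d^2/(h-1)$.

For $i<i'$, the vertex $\mathrm{pa}(i')$ is uniform given the earlier tree. By Eq. (3),

$$\mathbb E\rho^{2\,\mathrm{dist}(\mathrm{pa}(i),\mathrm{pa}(i'))}\le\frac{1+\rho^2\mathbb E\Delta}{i'-1}+\rho^4=O(1/i'+\rho^4).$$

Eq. (4) then gives $\mathbb E\|\hat\Sigma-I\|_F^2=O(d^2/h+1)$. Thus $\mathbb E\|B_h-\rho A\|_F^2=O(d^2/h+1/d)$.

This quantity equals the excess error at $h$, because $y_{\mathrm{pa}(h)}$ is standard Gaussian and independent of $B_h$ given $(G,A)$. Its average over $h$ is $O(d^2\log H/H+1/d)=o(1)$. $\square$

### C.3 Proof of Theorem 1

*Proof.* (a) By orthogonality of conditional expectations,

$$\Gamma(f^A)-\Gamma(f^*)=\frac1{\kappa(H-1)}\sum_h\mathbb E\|f_h^A-f_h^*\|^2 .$$

Let $r=\rho\max_{j<h}\|y_j\|$. Given $\mathcal C_h$, the vector $y_h$ is a vector of norm at most $r$ plus independent Gaussian noise. Each unit projection is therefore sub-Gaussian with variance proxy $1+r^2$. The Donsker–Varadhan inequality gives

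$$\|f_h^A-f_h^*\|^2\le2(1+r^2)\,\mathrm{KL}\big(\mathbb P(y_h\mid\mathcal C_h,A)\,\|\,\mathbb P(y_h\mid\mathcal C_h)\big).$$

We use this when $r^2\le2\kappa$. Otherwise we bound the left side by $4r^2$, which contributes $He^{-\Omega(d)}$ in expectation by the chi-squared tail.

By the chain rule, the expected divergences sum to at most $I(A;\text{prompt})$. Since $A$ and $G$ are independent, this is at most $\mathcal I=I(A;\text{prompt}\mid G)$. So, for any $H$,

$$0\le\Gamma(f^A)-\Gamma(f^*)\le O(\mathcal I/H)+o(1).\tag{5}$$

Given $G$, the divergence between the prompt laws for $A$ and $A'$ is $n(H-1)\rho^2\|A-A'\|_F^2/(2\sigma^2)$. The orthogonal group has a Frobenius $(nH)^{-1/2}$-net of size at most $(3\sqrt{dnH})^{d^2}$. Comparing with the uniform mixture over this net gives $\mathcal I\le d^2\log(3\sqrt{dnH})+1=o(H)$. Finally, $f^A$ is at least as good as the predictor in Lemma 1(a).

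(b) For a candidate tree $G'$, put $B(G')=\sum_hX_{\mathrm{pa}'(h)}^\top X_h$. Let $\hat G$ maximize $\|B(G')\|_*$ among candidates of maximum degree at most $\log^2H$.

By Eq. (3), $G$ is such a candidate with probability $1-o(1)$. Condition on such a $G$ and on $A$. By Eq. (2), the covariance of a sequence has norm at most $\sum_{k\ge0}(\rho\log^2H)^k\le2$. If $G'$ has $w$ wrong parents, then

$$\|\mathbb EB(G')\|_*\le Ld\big(\rho(H-1-w)+\rho^2w\big),$$

with equality for $G'=G$.

For $\|U\|\le1$, the variable $\langle U,B(G')\rangle$ is a quadratic form in standard Gaussians. Its matrix has Frobenius norm $O(\sqrt{LHd})$ and operator norm $O(\log^2H)$. Apply Hanson–Wright with a union bound over at most $H^H$ trees and a $1/2$-net of the operator-norm ball, of size at most $5^{d^2}$. With probability $1-o(1)$,

$$\max_{G'}\|B(G')-\mathbb EB(G')\|_*=O(H\sqrt{Ld\log H}).$$

The number $w$ of errors of $\hat G$ then satisfies $wLd(\rho-\rho^2)=O(H\sqrt{Ld\log H})$, which is the claim. $\square$

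### C.4 Proof of Theorem 2

*Proof.* We may assume $\varepsilon\le1/2$ and use exactly $L=\lceil d^{1+\varepsilon}\rceil$ demonstrations.

**Construction.** At position $h$ of the last sequence, the layers act as follows.

1. $L$ positional heads copy $X_h$. The feedforward layer forms the off-diagonal part $\Psi_h$ of $X_hX_h^\top$.
2. One head attends to positions $j<h$ of the last sequence with scores $\langle\Psi_h,\Psi_j\rangle=T_{hj}$. Call its weights $a_{hj}$. It returns $\tilde X_h=\sum_ja_{hj}X_j$ and $\tilde y_h=\sum_ja_{hj}y_j$. The feedforward layer forms $\tilde X_h^\top X_h/L$.
3. One head averages these matrices over positions $2,\dots,h$, giving $\tilde B_h$. The feedforward layer outputs $\tilde B_h^\top\tilde y_h$.

**Scores.** Condition on $(G,A)$ and let $r=\rho^{\mathrm{dist}(h,j)}$. We have $T_{hj}=\sum_{l\ne l'}\langle R_l,R_{l'}\rangle$ for the independent matrices $R_l=x_h^l(x_j^l)^\top$. By Eq. (2), $\|\mathbb ER_l\|_F^2=r^2d$. By Eq. (4), their covariance operator on $\mathbb R^{d^2}$ has norm at most $2$. Splitting $T_{hj}$ into its constant, linear and quadratic parts in the centered $R_l$ gives

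$$\mathbb ET_{hj}=L(L-1)r^2d,\qquad \mathrm{Var}\,T_{hj}\le8L^3\kappa+8L^2d^2 .$$

Put $t_{hj}=T_{hj}/(\kappa L(L-1))$ and $e_{hj}=\mathbf 1\{\mathrm{pa}(h)=j\}$. For $j<h$, we have $r=\rho$ at the parent and $r\le\rho^2$ elsewhere. By hypercontractivity, for every fixed $p$,

$$\|t_{hj}-e_{hj}\|_{L^p}=O(d^{-\varepsilon}).\tag{6}$$

**Weights.** By Eq. (6) and Markov's inequality, $|t_{hj}-e_{hj}|\le1/4$ for all $j<h$, except with probability $d^{-\omega(1)}$. On that event the parent's score leads by at least $\kappa L(L-1)/2$. Hence $\|a_{hj}-e_{hj}\|_{L^8}=d^{-\omega(1)}$.

For the polynomial predictor, use instead $a_{hj}=\phi(t_{hj})$ with $\phi(t)=1-(1-t^k)^k$. Here $t^k$ divides $\phi$, and $(1-t)^k$ divides $\phi-1$. So Eq. (6) gives $\|a_{hj}-e_{hj}\|_{L^8}=O(d^{-k\varepsilon})$ for any fixed $k$.

**Output.** The output differs from the predictor of Lemma 1(b) by

$$\frac1{L(h-1)}\sum_{i,j,j'}(a_{ij}a_{hj'}-e_{ij}e_{hj'})\,X_i^\top X_j\,y_{j'} .$$

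There are at most $H^3$ terms, and each vector factor has $L^4$ norm bounded by a fixed power of $d$. By Hölder's inequality, the difference is $o(1)$ in $L^2$ for softmax, and for $\phi$ when $k$ is large enough.

When $A$ is given, take $t_{hj}=\langle X_jA,X_h\rangle/(\rho Ld)$. Its mean is within $\rho$ of $e_{hj}$, and its variance is at most $2/(\kappa L)$. For $L\ge d^\varepsilon$, the same argument applies to $\rho A^\top\sum_j\phi(t_{hj})y_j$. $\square$

### C.5 Low-Degree Moments of the Prompt

Let $\{\mathsf h_\alpha\}$ be the orthonormal Hermite basis for $\mathbb Q$, and define

$$\Lambda_k=\sum_{|\alpha|=2k}(\mathbb E_{\mathbb P}\mathsf h_\alpha)\,\mathsf h_\alpha .$$

Odd moments vanish by symmetry. Hence $\mathbb E_{\mathbb P}F=\sum_{k\ge0}\mathbb E_{\mathbb Q}[\Lambda_kF]$ for every polynomial $F$, and $\Lambda_0=1$. Set $\ell_0=\lceil4(C+3)\rceil$ and $u=d^{\varepsilon/(4\ell_0)}$.

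**Lemma 2.** *In the setting of Theorem 3, $\mathbb E_{\mathbb Q}\Lambda_k^2\le3u^{-k}$ for $1\le k\le\sqrt u$. The same holds if $\mathbb P$ is conditioned on the value of one parent.*

*Proof.* **Step 1: a generating function.** For $\theta=(G,A)$, write the covariance of one sequence as $I+E$. The diagonal blocks of $E$ vanish. Define $\Lambda_{k,\theta}$ from the law given $\theta$, so that $\Lambda_k=\mathbb E_\theta\Lambda_{k,\theta}$.

The identity $\mathbb E\exp(\langle t,x\rangle-\|t\|^2/2)=\exp(t^\top Et/2)$ shows that replacing $E$ by $sE$ multiplies $\Lambda_{k,\theta}$ by $s^k$. For small $s$, the likelihood ratios for $sE$ and $sE'$ are square-integrable. A Gaussian integral gives their inner product as $\det(I-s^2EE')^{-n/2}$. So, for independent $\theta,\theta'$,

$$\mathbb E_{\mathbb Q}\Lambda_k^2=\mathbb E_{\theta,\theta'}\,[z^k]\exp\Big(\frac n2\sum_{m\ge1}\frac{z^m}m\,\mathrm{tr}\big((EE')^m\big)\Big),\tag{7}$$

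where $[z^k]$ extracts a coefficient.

**Step 2: closed walks.** Form a multigraph on $[H]$ with the edges of $G$ colored red and those of $G'$ colored blue. Expand $\mathrm{tr}((EE')^m)$ in blocks using Eq. (2). Each term corresponds to a closed walk made of $2m$ nonempty tree paths of alternating colors. The walk, with its starting point, determines the term. It never uses the same edge twice in succession.

A walk of length $\ell\ge2m$ contributes $\rho^\ell$ times the trace of an orthogonal matrix. If $\ell\le3$, then $m=1$ and one of the two paths has length one. The matrix is then $A^aA'^{a'}$ with $|a|,|a'|\le2$ and at least one exponent equal to $\pm1$. Each of these finitely many matrices is Haar distributed.

**Step 3: a good event.** Call $h$ *closing* if its two parents are within distance $\ell_0-2$ in the subgraph induced on $[h-1]$. Let $\mathcal E$ be the event that

- the multigraph has maximum degree at most $u$;
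- the Haar matrices of Step 2 have traces at most $u$ in absolute value;
- there are at most $u^{\ell_0}$ closing vertices.

Reveal the vertices in order. While the maximum degree is at most $u$, vertex $h$ is closing with conditional probability at most $u^{\ell_0-1}/(h-1)$. The number $Z$ of closing vertices found during this period therefore satisfies

$$\mathbb Ee^Z\le\exp\big(2u^{\ell_0-1}(1+\log H)\big).$$

Together with Eq. (3) and the Haar trace bound, this gives $\Pr(\mathcal E^c)\le e^{-u/3}$. Prescribing one parent adds at most one to $Z$ and to each tree degree, so the same bound holds in that case.

**Step 4: counting walks on $\mathcal E$.** A walk from Step 2 of length $\ell\le\ell_0$ contains a cycle, possibly a pair of parallel edges. At the largest vertex of this cycle, the two cycle edges are its two parent edges. That vertex is therefore closing. Choosing the vertex, the time of the visit and the $\ell$ steps shows that there are at most $\ell_0u^{2\ell_0}$ such walks.

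Each contributes at most $\rho^2u$ in absolute value. For $\ell\le3$ this follows from the trace bound, and for $\ell\ge4$ it follows from $\rho^4d=\kappa\rho^2$.

For $\ell>\ell_0$ there are at most $Hu^\ell$ walks, each contributing at most $\rho^\ell d$. Using $m\le\ell/2$ and $\rho u^{3/2}\le d^{-1/4}$, we get

$$n\sum_{m\ge1}u^m\big|\mathrm{tr}((EE')^m)\big|\le n\ell_0^2u^{3\ell_0}\rho^2+nHd\sum_{\ell>\ell_0}(\rho u^{3/2})^\ell=O(d^{-\varepsilon/4}).$$

On $\mathcal E$, the coefficient in Eq. (7) is thus at most $2u^{-k}$ in absolute value.

**Step 5: the remaining event.** We always have $\|E\|,\|E'\|\le H$. The coefficient in Eq. (7) is therefore at most $[z^k](1-H^2z)^{-nHd/2}\le(nH^3d)^k$ in absolute value. For $k\le\sqrt u$, we have $e^{-u/3}(nH^3d)^k\le u^{-k}$. Adding the two contributions proves the lemma. $\square$

### C.6 Proof of Theorem 3

*Proof.* Take $\gamma=\varepsilon/(12\ell_0)$, so that $D\le u^{1/3}$. We may assume $D\ge1$. Write $\|F\|_{\mathbb Q}^2=\mathbb E_{\mathbb Q}F^2$. By Lemma 2 and Cauchy–Schwarz, every $F$ of degree at most $2D$ satisfies

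$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le2u^{-1/2}\|F\|_{\mathbb Q}.\tag{8}$$

If $F$ has degree at most $D$, Hölder's inequality and hypercontractivity give

$$|\mathbb E_{\mathbb Q}[\Lambda_kF^2]|\le\|\Lambda_k\|_{L^{D+1}}\|F\|^2_{L^{2+2/D}}\le e^2D^k\|\Lambda_k\|_{\mathbb Q}\|F\|_{\mathbb Q}^2 .$$

The sum over $1\le k\le D$ is $O(u^{-1/6})\|F\|_{\mathbb Q}^2$. Hence

$$\mathbb E_{\mathbb P}F^2\ge\tfrac12\|F\|_{\mathbb Q}^2.\tag{9}$$

(a) Let $s^2=\sum_h\mathbb E_{\mathbb Q}\|f_h\|^2$ and $F=\sum_h\langle y_h,f_h\rangle$. Under $\mathbb Q$, the summands of $F$ are martingale differences. So $\mathbb E_{\mathbb Q}F=0$ and $\|F\|_{\mathbb Q}=s$. Apply Eq. (8) to $F$ and Eq. (9) to each coordinate of each $f_h$:

$$\mathbb E_{\mathbb P}S(f)\le4u^{-1/2}s-s^2/2\le8/u .$$

(b) Write $p_j=1/(h-1)+F_j$ and $s_j=\|F_j\|_{\mathbb Q}$. The improvement of $p_j$ over the uniform guess is

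$$\frac2{h-1}\big(\mathbb E[F_j\mid\mathrm{pa}(h)=j]-\mathbb EF_j\big)-\mathbb EF_j^2 .$$

Eq. (8) holds for the conditioned law too. So this is at most $8u^{-1/2}s_j/(h-1)-s_j^2/2\le32/(u(h-1)^2)$. Summing over $j$ completes the proof. $\square$

### C.7 The Reduction

**Lemma 3.** *Use the sign prior, with $L\le d^{1/4-\varepsilon}$. A randomized polynomial-time map takes graphs with $2H+K$ parts of size $M$ to prompts. Up to $o(1)$ in total variation, it sends the planted law to $\mathbb P$ and the unplanted law to $\mathbb Q$.*

*Proof.* **Step 1: Gaussian entries.** Take the adjacency matrix between the first $2H$ parts (rows) and the last $K$ parts (columns). In the planted case, let $s_k$ be the clique vertex in column part $k$. Let $v\in\{0,1\}^{KM}$ indicate these $K$ columns.

Put $\mu=1/\log M$, and let $\varphi$ be the standard Gaussian density. Replace each $1$ by a sample of $N(\mu,1)$. Replace each $0$ by a sample from the density proportional to $(2\varphi(t)-\varphi(t-\mu))_+$, obtained by rejection sampling.

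The discarded negative part lies in $t>(\log2)/\mu$ and has mass $e^{-\Omega(\log^2M)}$. A fair bit therefore becomes $N(0,1)$ up to that error. We may thus assume that the matrix is standard Gaussian noise, with $\mu v^\top$ added to one row of each row part in the planted case.

**Step 2: one matrix per position.** We construct matrices with $h-1$ rows,

$$Y_h=\nu_h\,e_{\mathrm{pa}(h)}v^\top+\text{standard Gaussian noise},\qquad 2\le h\le H,$$

where the signal is absent in the unplanted case. Let $h_0=\lfloor\sqrt H\rfloor$.

- If $h-1\ge h_0$, take an unused row part. Pad it with noise rows to size $(h-1)a$, where $a=\lceil M/(h-1)\rceil$. Split it uniformly at random into $h-1$ groups of size $a$, sum each group, and divide by $\sqrt a$. The group containing the planted row is $\mathrm{pa}(h)$, and $\nu_h^2=\mu^2/a$.
- If $h-1<h_0$, choose $\mathrm{pa}(h)$ uniformly. Sum all rows of $h_0$ unused parts, divide by $\sqrt{h_0M}$, and place the result in row $\mathrm{pa}(h)$. Fill the other rows with noise. Here $\nu_h^2=\mu^2h_0/M$.

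This uses at most $H+h_0^2\le2H$ parts. The parents are independent and uniform. The parents, the $s_k$ and the noise matrices are mutually independent. In both cases,

$$\nu_h^2\ge\frac{\mu^2\max(h-1,h_0)}{2M}.\tag{10}$$

**Step 3: generating the prompt.** Let $\bar X_h\in\mathbb R^{n\times d}$ stack position $h$ of all $n$ sequences, and let $\bar X_h^{(k)}$ be its $k$-th block of $b$ columns. Draw $\bar X_1$ as a standard Gaussian matrix.

Given the earlier positions, let $\Phi=\Phi_{h,k}$ have the columns $\mathrm{vec}(\bar X_j^{(k)}\mathrm{diag}(w_m))$, indexed by $(j,m)\in[h-1]\times[M]$. Let $Y_h^{(k)}$ list the entries of $Y_h$ in column part $k$, indexed the same way. With fresh standard Gaussian $\zeta$, set

$$\mathrm{vec}\,\bar X_h^{(k)}=\frac\rho{\nu_h}\Phi Y_h^{(k)}+\Big(\sigma^2I-\frac{\rho^2}{\nu_h^2}\Phi\Phi^\top\Big)^{1/2}\zeta .$$

Abort if $\rho^2\|\Phi\|^2/\nu_h^2>1/2$.

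Condition on $(G,s_{1:K})$ and the earlier positions, and suppose there is no abort. The blocks are independent Gaussians with covariance exactly $\sigma^2I$. Their means are $\rho\bar X_{\mathrm{pa}(h)}^{(k)}\mathrm{diag}(w_{s_k})$ in the planted case and zero otherwise.

So, until an abort, the output can be coupled exactly to $\mathbb P$ in the planted case, and to independent centered Gaussians of variance $1$ or $\sigma^2$ otherwise. The latter law has divergence $O(nHd\rho^4)=o(1)$ from $\mathbb Q$, since $nH=O(d^{3/4})$.

**Step 4: aborts are rare.** It suffices to bound $\|\Phi\|$ under these two target laws. For $i\in[M]$, consider the $r=nb/M$ entries of $\bar X_j^{(k)}$ whose coordinate index is $i$ modulo $M$. Make them column $j$ of a matrix $R_i\in\mathbb R^{r\times(h-1)}$. Up to reordering rows and columns,

$$\Phi=\mathrm{diag}(R_1,\dots,R_M)\,(W^\top\otimes I_{h-1}),\qquad\text{so}\qquad\|\Phi\|^2=M\max_i\|R_i\|^2 .$$

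The matrix $A$ is diagonal and has the same sign on all coordinates used in $R_i$. Given $(G,A)$, the rows of $R_i$ are therefore i.i.d. Gaussian vectors, and their covariance has norm at most $1+\rho H\le2$. The same holds in the unplanted case.

Thus $\|R_i\|\le\sqrt2(2\sqrt r+\sqrt{h-1})$ except with probability $e^{-r/2}$. Since $r\ge M^{3\delta}$, a union bound gives $\|\Phi\|^2\le16nb+4(h-1)M$ for all $h,k$, with probability $1-o(1)$. By Eq. (10) and $n=O(M^{1/2-3\delta})$,

$$\frac{\rho^2\|\Phi\|^2}{\nu_h^2}\le\frac{2\kappa}{\mu^2}\Big(\frac{16nM}{Kh_0}+\frac{4M^2}d\Big)=O(M^{-\delta/2}\log^2M)=o(1).$$

Finally, the matrices under the square roots are well conditioned, so each position amplifies numerical error by at most a polynomial factor. The entries of the prompt have bounded densities. Polynomial-precision arithmetic therefore reproduces any prescribed polynomial number of their bits with probability $1-o(1)$. $\square$

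### C.8 Proof of Theorem 4

*Proof.* (a) Lemma 1(a) covers known $A$. If $G$ is known, estimate each $s_k$ by maximum likelihood from one demonstration.

Consider one coordinate under the two possible signs, and let $c_j$ be the number of children of $j$. The Bhattacharyya coefficient of the two laws is

$$\mathbb E\exp\Big(-\frac{\rho^2}{2\sigma^2}\sum_jc_jz_j^2\Big)\le\prod_j(1+\rho^2c_j)^{-1/2}\le(1+\rho^2(H-1))^{-1/2},$$

where the $z_j$ are independent centered Gaussians of variance at least $\sigma^2$. Distinct $w_m$ differ in $b/2$ coordinates. So the estimate $\hat A$ is wrong with probability at most

$$KM(1+\rho^2(H-1))^{-b/4}=KMe^{-\Omega(H/K)}=o(1).$$

The predictor $\rho\hat A^\top y_{\mathrm{pa}(h)}$ has excess error at most $4\kappa$ times this probability.

(b) Apply Eq. (5) with $\mathcal I\le K\log M=o(H)$, together with Lemma 1(a).

(c) The number of parts is $2H+K\le M^{1-\delta/2}$. By Assumption 1 and Lemma 3, polynomial-size circuits distinguish $\mathbb P$ from $\mathbb Q$ with advantage $o(1)$.

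Let $f$ be efficient and $S=S(f)$. Under $\mathbb Q$, successive conditioning gives $\mathbb Ee^{S/2}=1$, so $\mathbb Q(S>\sqrt H)=o(1)$. Since $S$ is efficiently computable, $\mathbb P(S>2\sqrt H)=o(1)$ as well. The slack absorbs rounding.

Under $\mathbb P$, let $S^\circ=\sum_h(2\sigma\langle\xi_h,m_h\rangle+\|m_h\|^2)$ be the oracle's score. Its $L^2$ norm is $O(H)$. Moreover,

$$S-S^\circ=\sum_h\big(2\sigma\langle\xi_h,f_h-m_h\rangle-\|f_h-m_h\|^2\big),$$

so $\mathbb Ee^{(S-S^\circ)/2}\le1$. It follows that $\mathbb ES_+^2=O(H^2)$. By Cauchy–Schwarz,

$$\mathbb ES\le2\sqrt H+\big(\mathbb ES_+^2\cdot\mathbb P(S>2\sqrt H)\big)^{1/2}=o(H).\tag{11}$$

Hence $\Gamma(f)\le o(1)$. $\square$

### C.9 Proof of Theorem 5

*Proof.* **Coupling the two tasks.** Let $N=nH=O(d^{3/4})$. Given a continuous prompt, assign distinct uniformly random symbols to its $N$ positions. Use its vectors as their embeddings, and fill the rest of the table with fresh Gaussians. Call the resulting joint law of $(G,A)$, tokens and table the *programmed law*.

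Take as reference the law in which the tokens are independent and uniform and the table is independent and Gaussian. Let $p_0=1-O(N^2/V)$ be the reference probability that the tokens are distinct. On that event, the programmed law has density $p_0^{-1}\prod k_A(g_v,g_{v'})$, and the discrete task has density $\prod k_A(g_v,g_{v'})/Z_v$. Both products run over the parent–child pairs $(v,v')$ of the prompt. The ratio of the densities is $p_0/\prod Z_v$.

We bound $Z_v$ under the programmed law. Given $g_v$, the terms from unused symbols are independent with mean one. Their unconditional second moment is $(1-\rho^2)^{-d}=O(1)$.

For a used symbol $v'\ne v$, we have $\log k_A(g_v,g_{v'})\le O(1)+\rho g_v^\top Ag_{v'}/\sigma^2$. By Eq. (2), given $(G,A)$ this Gaussian quadratic form has mean $O(1)$, Frobenius norm $O(1)$ and operator norm $O(\rho)$. Its exponential therefore has mean $O(1)$. Hence

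$$\mathbb E\sum|Z_v-1|=O(N/\sqrt V+N^2/V)=O(d^{-1/4}).$$

By Markov's inequality, this sum is at most $d^{-1/8}$ except with probability $O(d^{-1/8})$. So the two laws are within $O(d^{-1/8})$ in total variation.

On an edge $x'=\rho A^\top x+\sigma\xi$ of the continuous prompt,

$$\log k_A(x,x')=-\tfrac d2\log\sigma^2+\tfrac{\rho^2}2(\|x\|^2-\|\xi\|^2)+\rho\sigma\langle A^\top x,\xi\rangle .\tag{12}$$

This is bounded in $L^2$ and converges in law to $N(\kappa/2,\kappa)$.

**Upper bounds.** Apply the estimators of Theorem 4(a) to the embedded demonstrations. They find the missing parent or matrix with probability $1-o(1)$. Predict with the resulting kernel, mixed with weight $\eta$ on the uniform distribution.

The log-gain at a position is always at least $\log\eta$. When the estimate is right, it is at least $\log(1-\eta)+\log k_A-\log Z_v$. By Eq. (12) and Fatou's lemma, its mean is at least $\kappa/2+\log(1-\eta)-o(1)$. Letting $\eta\to0$ slowly proves (a).

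By the chain rule, BMA loses at most $K\log M=o(H)$ in total cross-entropy from not knowing $A$. This proves (b).

**Lower bound.** Programming is efficient. It sends $\mathbb P$ to the discrete task and $\mathbb Q$ to the reference law, both up to $o(1)$. Under Assumption 1, these two laws are therefore indistinguishable by polynomial-size circuits.

For an efficient predictor $\hat\pi$, let $S=\sum_h\log(V\hat\pi_h(v_h))$, where $v_h$ is the $h$-th token of the last sequence. Under the reference law, $\mathbb Ee^S=1$.

Under the task law, let $S^\circ$ be the same sum for the true kernel and parents. Then $\mathbb Ee^{S-S^\circ}\le1$. Each term of $S^\circ$ is at most $\log V$. Outside an event of probability $O(d^{-1/8})$, it can be coupled to within $1$ of Eq. (12). Thus $\mathbb ES_+^2=O(H^2)$, and the argument for Eq. (11) gives $\mathbb ES\le o(H)$. $\square$
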